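# Frobenius-optimal Schulz coefficients tune themselves to Chebyshev acceleration across spectral gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method SSHP2 inverts $A\in\mathbb R^{n\times n}$ by a Schulz iteration whose two coefficients minimize the Frobenius norm of the next residual. We ask how its number of steps depends on the condition number $\kappa$, in exact arithmetic and with $X_0$ a multiple of $A^T$. On long plateaus of the residual, while $AX_k$ is positive definite, the coefficients follow a Möbius recurrence and approach those of the Chebyshev map $4\xi-3\xi^2$. As a consequence, the residual falls to $1/2$ within
$$\log_2\kappa+O\big(n\log(2+n^{-1}\log\kappa)\big)$$
steps, provided that no step maps the largest eigenvalue of $AX_k$ below a fixed positive constant. For $\log\kappa\gg n$ this is half the count of the Schulz method. The proviso holds for every matrix of order $n\le8$, and in every order if no four singular values lie within a large absolute factor of each other. Damping at most $4n$ steps enforces it for all matrices. When one singular value tends to zero, and the run on the others stays positive definite and converges without terminating, we determine the count up to $O(\log\log\kappa)$. Its ratio to $\log_2\kappa$ then has no limit. Finally, with three or more optimal coefficients, $O(\log\log\kappa)$ steps suffice if the optimally scaled initial residual is at most $9/8$.

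## 1. Introduction and preliminaries

Iterations that invert a matrix by matrix products alone are attractive because they parallelize well. On an ill-conditioned matrix, their cost is decided mainly by the initial phase, in which the residual hardly decreases.

Let $A\in\mathbb R^{n\times n}$ have singular values $\sigma_1\ge\dots\ge\sigma_n>0$, and put $\kappa=\sigma_1/\sigma_n$. For approximations $X_k$ of $A^{-1}$ we write
$$M_k=AX_k,\qquad F_k=I-M_k,\qquad N=\min\{k:\ \|F_k\|_F\le1/2\}.$$
The methods that we analyse satisfy $\|F_{k+1}\|_F\le\|F_k\|_F^2$ for $k\geq N$. The precision $\varepsilon$ therefore costs at most $\lceil\log_2\log_2(1/\varepsilon)\rceil$ further steps.

The Schulz method **HP2** [10] is $X_{k+1}=X_k(I+F_k)$. It is the case $d=2$ of the hyper-power methods, for which $F_{k+1}=F_k^d$ (see [9]). From $X_0=\gamma A^T$ with $0<\gamma<2/\sigma_1^2$, these methods need $N\ge2\log_d\kappa-O(1)$ steps.

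Pan and Schreiber [8] showed that Chebyshev scaling halves the count of HP2, given bounds for the extreme singular values. By the extremal property of Chebyshev polynomials, no quadratic steps prescribed in advance can beat $\log_2\kappa-O(1)$ on all spectra of condition number $\kappa$. The same paper introduces cubic steps designed to exploit gaps in the spectrum. Related minimax constructions for the polar factor are given in [1, 4].

Another approach is to compute the coefficients from the current iterate. Chow and Saad [2] minimize the residual along the Schulz direction, as does the method **OPM** [6]. PRISM [13] fits a coefficient restricted to an interval, and guarantees that the resulting sign iteration is essentially no slower than the classical one. Spectral moments are used to select polynomials in [12], and residual norms are used to accelerate a hyper-power method in [3]. Kostadinov, Krstić, Rajković and Petković [7] introduced the method **SSHP2**,
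$$X_{k+1}=X_k\big((\alpha_k+\beta_k)I+\beta_kF_k\big),\tag{1.1}$$
where $\alpha_k,\beta_k$ minimize $\|F_{k+1}\|_F$. They prove that in a convergent run $(\alpha_k,\beta_k)$ tends to the Schulz pair $(0,1)$. We know of no earlier bound for SSHP2 in terms of $\kappa$.

We ask what the coefficients do *before* convergence sets in. On a long plateau they approach a different pair, $(-2,3)$, which is the Chebyshev step. Thus the method finds the acceleration of [8] without any spectral bounds.

Section 2 gives the spectral form of the method and a damped variant. Section 3 contains the plateau theorem, the bound for $N$, and sufficient conditions for that bound. Section 4 treats the exact count for one small singular value, and methods with more coefficients. Examples are given in Section 5 and open problems in Section 6.

## 2. Construction of the algorithm

Throughout, $M_0$ is symmetric positive definite and the arithmetic is exact. The coefficients are the exact minimizers, so the tolerance test of [7], which falls back to a Schulz step, is not used. Rescaling $X_0$ does not change $M_1$, and we scale it optimally, so that $\operatorname{tr}M_0=\|M_0\|_F^2$.

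All $M_k$ are polynomials in $M_0$. Let $x=x^{(k)}\in\mathbb R^n$ list the eigenvalues of $M_k$, and let $f=\mathbf 1-x$. Products of vectors are entrywise, $\|\cdot\|$ is the Euclidean norm, and a prime refers to the next iterate.

By (1.1), $x'$ is the orthogonal projection of $\mathbf 1$ onto $\operatorname{span}\{x,x^2\}$. Hence every iterate is *normalized*, meaning that $\langle x,f\rangle=0$. Put $m=\min_ix_i$ and $L=\max_ix_i$. A positive normalized vector satisfies
$$m\le1\le L,\qquad \|x\|^2=\sum_ix_i\ge1,\qquad\|f\|^2\le n-1 .$$
If $X_0$ is a multiple of $A^T$, then $m_0\ge\kappa^{-2}$.

The identities in the first lemma restate formulas of [7, Section 3].

**Lemma 2.1.** *Let $x\ne\mathbf 1$ be positive and normalized. Put*
$$g=\sum_ix_if_i^2,\qquad c=\frac g{\|x\|^2},\qquad u=x(f+c\mathbf 1),\qquad\ell=\|x'-x\| .$$
*Then $x'=x+\beta u$, and*
$$\beta=\frac g{\|u\|^2},\qquad\alpha+\beta=1+\beta c,\qquad\ell=\frac{g}{\|u\|},\qquad \ell^2=\beta g=\|f\|^2-\|f'\|^2 .$$
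*Moreover $\|u\|\le\|xf\|$, $\ \beta\ge1/L$ and $L\le1+\ell$.*

*Proof.* Normalization gives $\langle x,xf\rangle=-g$. So $u$ is the component of $xf$ orthogonal to $x$, and $\langle f,u\rangle=g>0$. Projecting $\mathbf 1=x+f$ onto the span of $x$ and $u$ gives the identities. Next, $\|u\|^2\le\|xf\|^2\le Lg$, so $\beta\ge1/L$. Finally $\ell^2\ge g/L\ge(L-1)^2$. ∎

Thus $x_i'=p(x_i)$, where $p(\xi)=\xi\big(1+\beta(1+c-\xi)\big)$. This polynomial is concave. With $a=p'(0)=1+\beta(1+c)$, it satisfies
$$\max\{\xi,\ a\xi(1-\xi)\}\le p(\xi)\le a\xi,\qquad0\le\xi\le1.\tag{2.1}$$
Since $\langle f',f-f'\rangle=0$, every index set $J$ satisfies
$$\Big\|f_J'-\tfrac12f_J\Big\|^2=\tfrac14\|f_J\|^2+\sum_{i\notin J}f_i'(f_i-f_i').\tag{2.2}$$

A step can fail only by sending the largest eigenvalue close to zero or below it. This does happen (Example 5.1), but $p(L)\ge L-\ell$, so it requires a long step. The following variant shortens such steps at an extra cost of $O(n^2)$ operations.

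> **Algorithm 1 (one step of damped SSHP2).**
> 1. Compute the SSHP2 iterate $Y$ from $X_k$, and $\ell=\|AY-AX_k\|_F$.
> 2. If $\ell\le1/2$, return $X_{k+1}=Y$.
> 3. Otherwise make a *damped step*: put $Z=X_k+(Y-X_k)/(2\ell)$ and return $X_{k+1}=Z\operatorname{tr}(AZ)/\|AZ\|_F^2$.

**Definition 2.1.** Let $0<\mu\le1/2$. A run is *$\mu$-regular* if each of its steps is either an SSHP2 step with $p(L)\ge\mu$ or a damped step (allowed only when $\ell>1/2$).

Algorithm 1 always produces a $\frac12$-regular run. The definition also allows damping to be skipped whenever $p(L)\ge\mu$ is known.

**Lemma 2.2.** *In a $\mu$-regular run all iterates are positive and $m_{k+1}\ge\mu m_k$. A damped step decreases $\|f\|^2$ by at least $1/4$, so there are at most $4n$ such steps.*

*Proof.* For a damped step let $\omega=1/(2\ell)<1$ and $z=x+\omega\beta u$. Then $\langle z,\mathbf 1-z\rangle=(\omega-\omega^2)\ell^2\ge0$, so the final scaling factor is at least $1$. Also $\|f\|^2-\|\mathbf 1-z\|^2=\ell-\frac14\ge\frac14$, and the scaling can only decrease the residual.

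Both kinds of step therefore apply a concave polynomial that is at least $\xi$ on $[0,1]$ and at least $\mu$ at $L$. By concavity, $m'\ge\min\{m,\mu\}\ge\mu m$. ∎

## 3. Convergence analysis

In this section $C$ and the constants implied by $O(\cdot)$ and $\asymp$ are absolute. In particular, they do not depend on $n$.

Split the indices into $S=\{i:x_i<1/2\}$ and its complement $B$, and put
$$\rho=\|f_B\|,\qquad s=\sum_{i\in S}x_i,\qquad q=\frac s\rho,\qquad h=\rho+q,\qquad t=\frac q\rho ,$$
with $h=\infty$ if $\rho=0$. So $\rho$ measures the error in the eigenvalues that are already near $1$, and $s$ is the sum of those still to be lifted. When $h$ is small, $M_k$ is close to an orthogonal projection.

**Lemma 3.1.** *Let $x\neq\mathbf 1$ be positive and normalized.*

**(a)** *$\ell\ge\min\{1/8,\ h/12\}$.*

**(b)** *If $h$ is smaller than an absolute constant, then $x'$ is positive, $S'=S$, and*
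$$u=(f_B,0)+O(\rho h),\qquad\ell=h(1+O(h)),\tag{3.1}$$
$$\beta=(1+t)(1+O(h)),\qquad\alpha+\beta=1+O(h^2),\tag{3.2}$$
$$s'=(2+t)s\,(1+O(h))=q(2\rho+q)(1+O(h)),\tag{3.3}$$
$$q(1-O(h))\le\rho'\le q+O(h^2).\tag{3.4}$$

*Proof.* **(a)** Let $\ell\le1/8$. Then $L\le3/2$, and
$$\tfrac14(\rho^2+s)\le g=\ell\|u\|\le\ell\|xf\|\le\tfrac32\ell\rho+\tfrac18s .$$
Hence $\rho^2+s\le12\ell\rho$. Since $\rho^2+s>0$, this gives $\rho>0$ and $h\le12\ell$.

**(b)** We have $\rho^2+s=\rho h$ and $s\le h^2$. Therefore
$$g=\rho^2+s+O(\rho^3+s^2)=\rho h(1+O(h)).$$
The vector $u-(f_B,0)=(-f_B^2,\,x_Sf_S)+cx$ has norm at most $\rho^2+s+g$. Hence $\|u\|=\rho(1+O(h))$. Lemma 2.1 now gives (3.1) and (3.2), because $h/\rho=1+t$ and $\beta c\le\ell^2$.

All entries of $x$ lie within $h$ of $0$ or $1$ and move by at most $\ell$, so $S'=S$. For $i\in S$ we have $x_i'/x_i=1+\beta(1+O(h^2))$, which gives positivity and (3.3).

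Next, $f_B'=f_B-\beta u_B=-tf_B+O(h^2)$, which gives the upper bound in (3.4). For the lower bound, $\langle f',u\rangle=0$ implies
$$\rho'\|u\|\ge\sum_{i\in S}f_i'u_i=s(1+O(h)).\qquad∎$$

To leading order, then, the nonlinear iteration is the linear recurrence $(\rho,q)\mapsto(q,2\rho+q)$. It doubles $h$ and acts on $t$ by the Möbius map $t\mapsto1+2/t$, whose attracting fixed point is $2$.

Fix a sufficiently small absolute constant $\delta>0$. Suppose that $x^{(k_0)}$ is positive, with $S\ne\emptyset$ and $h_{k_0}\le\delta$. Let $k_1$ be the first later index with $h_{k_1}>\delta$. We call the steps $k_0\le k<k_1$ a *plateau*. None of them is damped, by (3.1).

**Theorem 3.2.** *Every plateau is finite, and $h_{k_1}\le3\delta$. Let $j\ge k_0$ be the first index with $t_j\ge1/2$. Then $j\le k_1$, and the following hold.*

**(a)** *$j-k_0\le C\log\log(1/s_{k_0})$.*

**(b)** *For $j<k<k_1$,*
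$$|\alpha_k+2|+|\beta_k-3|\le C\big(2^{-(k-j)}+2^{-(k_1-k)}\big).$$

**(c)** *$k_1-j=\log_2(1/h_j)+O(1)\le\log_4(1/s_{k_0})+C$.*

**(d)** *$s_{k_1+1}\ge\delta^2/4$.*

*Proof.* Along the plateau $S$ is constant and $s$ increases. By (3.3) and (3.4), $q'\le(2\rho+q)(1+O(h))$, so $h'\le3h$.

If $q\ge\rho^{3/2}$, then $h^2/q=O(h^{1/2})$. Thus $\rho'=q(1+O(h^{1/2}))$ and
$$t'=(1+2/t)(1+O(h^{1/2}))\ge1/2 .$$
If instead $q<\rho^{3/2}$, then (3.4) gives $\rho'\le\rho^{4/3}$. Consequently
$$q_k<\rho_k^{3/2}\quad\text{and}\quad\rho_{k+1}\le\rho_k^{4/3}\qquad\text{whenever }k_0\le k<j-1.\tag{3.5}$$
For these $k$ we have $h_{k+1}\le\frac32\rho_{k+1}\le\delta$, so the plateau cannot end before $j$. Also $s_{k_0}\le s_k\le\rho_k^2\le\delta^{2(4/3)^{k-k_0}}$ for $k<j$. This proves (a).

If $t\ge1/2$, then $q\ge h/3$, and Lemma 3.1 gives
$$h'=2h(1+O(h)),\qquad t'=(1+2/t)(1+O(h))\in[1/2,6].$$
So from the index $j$ onwards $t_k\ge1/2$, and $h_k$ grows by a factor of at least $3/2$ in each step. The plateau is therefore finite, and the errors $O(h_k)$ have bounded sum. Hence $h_k\asymp2^{k-j}h_j$ for $j\le k\le k_1$. Since $\delta<h_{k_1}\le3\delta$ and $h_j^2\ge s_j\ge s_{k_0}$, we obtain (c). Applying (3.3) at $k_1$, where $q\ge h/3$, gives (d).

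For (b), put $z=(t-2)/(t+1)$. Then $|z_j|\le1$ and $z'=-z/2+O(h)$. Since $h_k$ increases,
$$|z_k|\le2^{-(k-j)}+Ch_k .$$
Now use $|t_k-2|\le7|z_k|$, the estimates (3.2), and $h_k\le C2^{-(k_1-k)}$. ∎

**Remark 3.1.** The pair $(-2,3)$ gives $p(\xi)=4\xi-3\xi^2$. The substitution $y=1-\frac32\xi$ turns this into the Chebyshev map $y\mapsto2y^2-1$. It multiplies small eigenvalues by $4$ instead of $2$, and it *doubles* the error of the eigenvalues near $1$. Lemma 3.1 and Theorem 3.2 hold, with the same proofs, when $c=0$ and $x$ is not normalized. This is the line search of [2, 6], whose step parameter therefore also approaches $3$ on long plateaus.

We now state the main result.

**Theorem 3.3.** *Every $\mu$-regular run converges. With $\Gamma=1+\|F_0\|_F^2\le n$,*
$$N\le\log_4\frac1{m_0}+C\,\Gamma\log\Big(\frac2\mu+\frac{\log(1/m_0)}\Gamma\Big).$$

*Proof.* Consider a step $k<N$ that belongs to no plateau. It has $h_k>\delta$, because $S=\emptyset$ would give $h_k=\|f\|>1/2$. By Lemmas 2.2 and 3.1(a), it decreases $\|f\|^2$ by at least $(\delta/12)^2$. There are thus at most $C\Gamma$ such steps.

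Each maximal plateau is followed by one of them, so there are at most $C\Gamma$ maximal plateaus. In particular $N<\infty$. Let $\lambda_i=\log(1/s_{k_0})$ for the $i$-th one. By Theorem 3.2, its length is at most
$$\lambda_i/\log4+C\log(2+\lambda_i).$$

For $k_0\le k\le k_1$ we have $p(L)\ge1/2>p(m)$, so concavity gives $m'=p(m)$. Since $p(\xi)/\xi$ decreases, $m'/m\ge s'/s$. By Theorem 3.2(d), these steps together multiply $m$ by at least $\delta^2e^{\lambda_i}/4$. Each remaining step multiplies $m$ by at least $\mu$. As $m_N\le1$, we obtain
$$\sum_i\lambda_i\le\log(1/m_0)+C\Gamma\log(2/\mu).$$
Now add the lengths of the plateaus. Padding the list $(\lambda_i)$ with zeros to $\lceil C\Gamma\rceil$ terms and applying Jensen's inequality to $\sum_i\log(2+\lambda_i)$ gives the stated bound. ∎

The next theorem gives conditions under which the original method, with no damping, is regular.

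**Theorem 3.4.** *The run of SSHP2 is $\mu$-regular in each of the following cases.*

**(a)** *$\|F_0\|_F<2$, with $\mu=\min\{\frac12,\,1-\frac12\|F_0\|_F\}$.*

**(b)** *$n\le8$, with $\mu=1/12$.*

**(c)** *The eigenvalues $x_1\ge\dots\ge x_n$ of $M_0$ satisfy $x_{i+3}\le x_i/R$ for all $i\le n-3$, with $\mu=1/20$. Here $R$ is an absolute constant.*

*Proof.* A regular step preserves positivity, so we may argue step by step. Let $i_0$ be an index with $x_{i_0}=L$. Then $f_{i_0}\le0$ and $p(L)=1-f'_{i_0}$.

**(a)** By (2.2) for the full index set, $f'_{i_0}\le\|f\|/2\le\|F_0\|_F/2$.

**(b)** Suppose that $w=f'_{i_0}>0$. Let $n_+$ and $n_-$ count the other indices with $f_i'>0$ and $f_i'<0$, and let $W=\sum_{f_i'<0}|f_i'|$. From $\langle f',x\rangle=0$ we get $W\ge w$. From $\sum_if_i'(1-f_i')=0$ and the Cauchy–Schwarz inequality,
$$W+W^2/n_-\le w-w^2+n_+/4 .$$
Since $n_++n_-\le7$, it follows that $w^2\le\frac{n_+n_-}{4(n_-+1)}\le\frac56$. Hence $p(L)>1/12$.

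**(c)** The idea is that eigenvalues arrive at most three at a time, and each group settles before the next one matters.

Let $Q=R^{1/3}$. Cut the initial list after every $j$ with $x_j\ge Qx_{j+1}$. The resulting groups have at most three elements. If there is only one group, then (a) applies. For a cut $j$, put
$$J=\{1,\dots,j\},\qquad\tau=\sum_{i>j}x_i,\qquad y=\min\{\mu,\min_{i\in J}x_i\},\qquad r=\tau/y .$$
By concavity, a regular step has $y'\ge\min\{\mu,p(y)\}\ge y$.

Initially $\tau\le4x_j/Q\le x_j$. For the first cut, normalization gives
$$\|f_J\|^2\le|J|-\sum_{i\in J}x_i+\tau\le3 .$$
So $L_0\le3$, and $r_0\le240/Q$ for every cut.

We prove the following by induction over the cuts: *the run reaches a state with $\|f_J\|^2\le1/5$ and $\tau\le1/40$, and all earlier steps are regular and start with $L\le3$.*

Let $k_*$ be the time provided by the preceding cut, with $k_*=0$ for the first cut. At that time $\|f_J\|^2\le3.2$. If $k_*>0$, then $y_k\le y_{k_*}\le1/40<\mu$ for $k\le k_*$. Hence, for $k<k_*$,
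$$y_{k+1}\ge p_k(y_k)\ge\max\{1.3\,y_k,\ a_ky_k(1-y_k)\},\qquad\tau_{k+1}\le a_k\tau_k,$$
by (2.1) and $\beta_k\ge1/3$. Thus $\sum_{k<k_*}y_k\le1/6$, and $r_{k_*}\le1.2\,r_0$.

Now take a positive state with $1/5<\|f_J\|^2\le3.3$ and $r\le10^{-3}$. Then $i_0\in J$ and $L\le3$. Normalization gives $\sum_{i\in J}f_i\ge\|f_J\|^2-\tau>0$. Therefore
$$\|u\|\ge y\|f_J+c\mathbf 1\|\ge y\max\{\|f_J\|,c\}\ge y(1+c)/4,$$
and so
$$\ell=\frac{\langle f,u\rangle}{\|u\|}\le\|f_J\|+\frac{(1+c)\tau}{\|u\|}\le\sqrt{3.3}+4r\le2 .$$
Since $g\ge y/5$ and $\beta\ge1/3$, we also have
$$a=1+\frac{\ell^2}g+\frac{\ell^2}{\|x\|^2}\le1+\frac{6\ell^2}y,\qquad\ell^2\ge\frac y{15}.$$
Hence $\tau'\le a\tau\le25r\le1/40$. By (2.2), $f'_{i_0}\le(3.3/4+1/40)^{1/2}<0.95$, so the step is regular. Furthermore,
$$r'\le r\max\Big\{\frac{ay}\mu,\frac1{1-y}\Big\}\le r(1+120\ell^2),$$
$$\|f_J'\|^2\le\|f_J\|^2-\ell^2+2(\tau'-\tau).$$

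Summing the last inequality from $k_*$ shows that $\|f_J\|^2$, plus the accumulated sum of the $\ell_k^2$, stays at most $3.25$. Thus $r$ stays at most $1.2\,e^{390}r_0$, which is below $10^{-3}$ for large $R$. These estimates therefore apply until $\|f_J\|^2\le1/5$. This happens after finitely many steps, because $\ell_k^2\ge y_{k_*}/15$. The induction is complete.

After the last cut $\|f\|^2\le3.2$, and (a) covers the rest of the run. ∎

**Corollary 3.5.** *Let $X_0$ be a multiple of $A^T$. Then*
$$N\le\log_2\kappa+Cn\log\Big(2+\frac{\log\kappa}n\Big)$$
*for Algorithm 1 and every invertible $A$. The same bound holds for SSHP2 itself if $n\le8$, or if $\sigma_{i+3}\le\sigma_i/\sqrt R$ for all $i\le n-3$. If $\|F_0\|_F\le\phi<2$, then SSHP2 has $N\le\log_2\kappa+O(\log\log(3+\kappa))$, with a constant depending only on $\phi$.*

*Proof.* Combine Theorems 3.3 and 3.4 with $m_0\ge\kappa^{-2}$. The bound of Theorem 3.3 increases with $\Gamma$. ∎

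**Remark 3.2.** Our value of $R$ is very large. Nevertheless, condition (c) is typical on a logarithmic scale. If the $\log\sigma_i$ are independent and uniform on an interval of length $\Lambda$, it fails with probability $O(n^4/\Lambda^3)$.

## 4. The exact count and methods with more coefficients

Fix $\sigma_1,\dots,\sigma_{n-1}$, let $\sigma_n\to0$, and take $X_0$ to be a multiple of $A^T$. Let $\hat\rho_k$ be the residual norms of SSHP2 for $\operatorname{diag}(\sigma_1,\dots,\sigma_{n-1})$, started in the same way. We call this the *reduced run*.

**Theorem 4.1.** *Suppose that the reduced run stays positive definite and that $0<\hat\rho_k\to0$. Then, as $\kappa\to\infty$, the undamped method has*
$$N=\min_{i\ge0}\ \log_2\max\Big\{\frac1{\hat\rho_i},\ \kappa^2\hat\rho_{i+1}\Big\}+O(\log\log\kappa),$$
*with a constant depending on $\sigma_1,\dots,\sigma_{n-1}$.*

*Proof.* Let $\hat x^{(k)}$ be the reduced run with a zero entry appended, and put $e_k=\|x^{(k)}-\hat x^{(k)}\|$. Write $U\lesssim V$ if $U\le(\log\kappa)^{O(1)}V$, and $U\approx V$ if $U\lesssim V\lesssim U$.

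Fix $k_0$ with $\hat\rho_{k_0}\le\delta/2$. A step is a smooth function of $x$ wherever $x$ and $x^2$ are independent. So for large $\kappa$, the state $x^{(k_0)}$ is positive and begins a plateau, with
$$S=\{n\},\qquad s_{k_0}\asymp\kappa^{-2},\qquad e_{k_0}=O(\kappa^{-2}).$$
The index $j$ of Theorem 3.2 satisfies $k_0+2\le j=O(\log\log\kappa)$. By (3.3), $s_k\approx\kappa^{-2}$ for $k_0\le k\le j$.

At time $k_1+1$ the smallest eigenvalue is at least $\delta^2/4$, and $\|f\|<3/2$. Theorems 3.3 and 3.4(a) give $N=k_1+O(1)$. Since $h_j\asymp q_j$, Theorem 3.2(c) yields
$$2^N\approx\kappa^2\rho_j.\tag{4.1}$$

We compare the two runs for $k_0\le k<j$. Let $\Pi_u$ be the orthogonal projector onto $u$. Then
$$x'-x=\Pi_u(f_B,0)+\Pi_u(0,f_n),\qquad\hat x'-\hat x=\Pi_{\hat u}(\hat f_B,0).$$
The second term on the left has norm at most $|u_n|/\|u\|=O(q_k)$. Also $\|\hat u\|\ge\hat\rho_k/2$ by (3.1), and $u$ is a Lipschitz function of $x$ near $(\mathbf 1,0)$. Hence
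$$\|\Pi_u-\Pi_{\hat u}\|\le\|u-\hat u\|/\|\hat u\|=O(e_k/\hat\rho_k),$$
and so $e_{k+1}=O(e_k+q_k)$. By (3.5), $q_k$ increases for $k_0\le k<j$. As $j=O(\log\log\kappa)$, it follows that
$$|\rho_{k+1}-\hat\rho_{k+1}|\le e_{k+1}\lesssim q_k,\qquad k_0\le k<j.\tag{4.2}$$

By (3.5) again, $q_{j-2}<s_{j-2}^{3/5}\approx\kappa^{-6/5}$. On the other hand, $t_{j-1}<1/2$ gives $\rho_{j-1}\gtrsim\kappa^{-1}$. So (4.2) implies $\hat\rho_{j-1}\asymp\rho_{j-1}$.

By (3.4), $\rho_j\ge q_{j-1}/2$, and (4.2) then gives $\rho_j\approx\hat\rho_j+q_{j-1}$. Put $H_i=\max\{1/\hat\rho_i,\kappa^2\hat\rho_{i+1}\}$. Since $q_{j-1}\approx\kappa^{-2}/\hat\rho_{j-1}$, relation (4.1) becomes $2^N\approx H_{j-1}$.

Finally, $t_j\ge1/2$ gives $\rho_j\lesssim\kappa^{-1}$. Hence $H_{j-1}\lesssim\kappa$ and $\hat\rho_j\lesssim\kappa^{-1}$. For $i\ge j$ we have $H_i\ge1/\hat\rho_j\gtrsim\kappa$. For $i\le j-2$ we have $H_i\ge\kappa^2\hat\rho_{j-1}\gtrsim\kappa$. Thus $H_{j-1}\approx\min_iH_i$. ∎

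**Corollary 4.2.** *Under the same assumptions, put*
$$\nu=\limsup_{i\to\infty}\frac{\log\hat\rho_{i+1}}{\log\hat\rho_i}\in[2,\infty].$$
*The limit points of $N/\log_2\kappa$ form the interval $[2/(1+\nu),\,1]$, which contains $[2/3,1]$.*

*Proof.* Let $b_i=\log_2(1/\hat\rho_i)$, so that $b_{i+1}\ge2b_i$. If $\lambda=\log_2\kappa$ lies in $[b_i,b_{i+1}]$, the minimum in Theorem 4.1 equals $\max\{b_i,2\lambda-b_{i+1}\}$. Its ratio to $\lambda$ is continuous and at most $1$. The ratio equals $1$ at both endpoints, and has minimum $2b_i/(b_i+b_{i+1})$. ∎

In particular, the leading coefficient in Corollary 3.5 cannot be lowered.

The authors of [7] ask how the method behaves with more coefficients. For $d\ge3$, let **SSHP$d$** take $X_{k+1}=X_kP_k(AX_k)$, where $P_k$ has degree less than $d$ and minimizes $\|F_{k+1}\|_F$. Now $x'$ is the projection of $\mathbf 1$ onto $\operatorname{span}\{x,\dots,x^d\}$, and both (2.2) and $\ell^2=\|f\|^2-\|f'\|^2$ remain valid. The use of cubic polynomials to cross a gap goes back to [8]. The next theorem shows that least squares does this automatically.

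**Theorem 4.3.** *Consider SSHP$d$ with $d\ge3$.*

**(a)** *If $m_k\ge1/K$ for all $k$, where $K\ge3$, then*
$$N\le\lfloor\|F_0\|_F^2\rfloor\log_d\log K+C\|F_0\|_F^2 ,$$
*with $C$ absolute.*

**(b)** *If $\|F_0\|_F\le9/8$, the assumption of (a) holds with $K=\max\{30,1/m_0\}$. For $X_0$ a multiple of $A^T$, this gives $N\le\log_d\log(3+\kappa)+O(1)$.*

*Proof.* **(a)** Call a step $k<N$ *short* if $\ell\le\eta$, where $\eta$ is a small absolute constant. At most $\|F_0\|_F^2/\eta^2$ steps are not short.

Consider a short step. The SSHP2 step from the same point is no longer, so Lemma 3.1(a) gives $h\le12\ell$. In particular $S'=S\ne\emptyset$. The vector $xf^2$ lies in the span, so $\langle f,xf^2\rangle\le\ell\|xf^2\|$. This gives
$$s/8-2\rho^3\le\ell(s+2\rho^2),$$
and hence $s\le\rho^2/4$. Comparing also with the hyper-power step, whose residual is $f^d$, we get
$$\|f\|^2\ge|S|+\rho^2/2,\qquad\|f'\|^2\le|S|+\rho^{2d}.\tag{4.3}$$

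If the next step is also short, (4.3) gives $2\rho'\le(2\rho)^d$. Every short step has $1/K\le2\rho\le1/e$. A string of consecutive short steps therefore has length at most $1+\log_d\log K$.

Since $\rho^{2d}\le(12\eta)^6<\eta^2$, the step that follows the string brings $\|f\|^2$ below $|S|$. By (4.3), successive strings have strictly decreasing values of $|S|$, all in $[1,\|F_0\|_F^2]$. This proves (a).

**(b)** Fix an index at which the minimum $m$ is attained. Every other index has $f_i\le\|f\|/\sqrt2$. By (2.2), $f_i'\le(f_i+\|f\|)/2<29/30$.

It remains to treat $m$. If $x$ has at most $d$ distinct entries, then $x'=\mathbf 1$. Otherwise the residual polynomial is $\prod_{l=1}^d(1-\xi/\theta_l)$, and it is orthogonal to all polynomials of lower degree for the measure with masses $x_i$ at the points $x_i$. Its zeros lie in $(m,L)$. By interlacing, the smallest zero is at most the mean of that measure, which is $1$ [11, Section 3.3]. Its value at $m$ is therefore at most $1-m$. Hence $m'\ge\min\{m,1/30\}$. ∎

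## 5. Examples and comparison of the methods

**Example 5.1 (an assumption is necessary).** Let $n=10$. Let $AA^T$ have the eigenvalue $\tau z$ six times, the eigenvalue $1$ three times, and the eigenvalue $1+\tau$ once. As $\tau\to0$, the plane $\operatorname{span}\{x,x^2\}$ tends to the span of $(0_6,\mathbf 1_3,1)$ and $(z\mathbf 1_6,0_3,-1)$. The last entry of $x'$ therefore tends to
$$1-\frac{6z}{8z^2+1}.$$
This is negative at $z=1/3$ and positive at $z=1$. So for every small $\tau$ there is a $z$ for which $M_1$ is singular, and then $\|F_k\|_F\ge1$ for all $k\geq1$. For undamped SSHP2, no bound in terms of $n$ and $\kappa$ can hold on all matrices.

**Example 5.2 (oscillation exactly between $2/3$ and $1$).** Let $n\ge4$. Take $\hat x^{(0)}\in\mathbb R^{n-1}$ near $\mathbf 1$ and constant on three blocks of indices. The block-constant vectors orthogonal to $\mathbf 1$ form a plane. Choose two perpendicular lines in this plane, each spanned by a vector with three distinct block values. Start with the direction of $\hat f$ near one of them.

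We have $\langle\hat f,\mathbf 1\rangle=\hat\rho^2$ and $\hat f'\perp\hat u=\hat f+O(\hat\rho^2)$. So each step turns the line of $\hat f$ through a right angle in this plane, up to an error $O(\hat\rho)$. These errors sum to $O(\hat\rho_0)$. For small $\hat\rho_0$, the three block values thus stay at mutual distances of order $\hat\rho$. By the Vandermonde formula,
$$\hat\rho'=\frac{\operatorname{vol}(\mathbf 1,\hat x,\hat x^2)}{\operatorname{vol}(\hat x,\hat x^2)}\asymp\frac{\hat\rho^3}{\hat\rho}=\hat\rho^2,$$
with constants depending on the blocks and the lines. Theorem 4.1 applies with $\nu=2$, and the limit points of $N/\log_2\kappa$ are exactly $[2/3,1]$.

On the same matrices $\|F_0\|_F\le9/8$ for large $\kappa$, so SSHP3 needs at most $\log_3\log\kappa+O(1)$ steps. Here the third coefficient gives an exponential saving.

**Example 5.3 (matrix products).** The table compares SSHP2 with the three constant-coefficient methods tested in [7]. The last two columns give the rounded coefficients of $\log_2\kappa$ as $\kappa\to\infty$ with $n$ fixed. The SSHP2 row assumes one of the cases of Corollary 3.5.

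| Method | Products per step | Steps | Products in total |
|---|---|---|---|
| HP2 | 2 | $\ge2$ | $\ge4$ |
| HP3 | 3 | $\ge1.26$ | $\ge3.78$ |
| IHP9 [9] | 5 | $\ge0.63$ | $\ge3.15$ |
| SSHP2 | 3 | $\le1$ | $\le3$ |

## 6. Conclusion and further research

Minimizing the Frobenius norm one step at a time produces Chebyshev acceleration across wide spectral gaps. On regular runs with $\log\kappa\gg n$, it at least halves the count of the Schulz method. When a single singular value tends to zero, the count is determined by the residual history of the reduced run.

The following questions are not settled here.

- Does the bound of Corollary 3.5 hold for undamped SSHP2 with high probability, after a small random relative perturbation of arbitrary singular values?
- What is the count when $n\gg\log\kappa$ and the spectrum has no wide gaps? Our second term then dominates, so our results do not explain the experiments of [7] on large random matrices.
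- How much of the acceleration survives in floating point arithmetic (see [5] for the classical iteration)? On a plateau the normal equations are nearly singular, and the tolerance test of [7] may replace the Chebyshev steps by Schulz steps.
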